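# On the Price of Unnoticed Packet Losses in Scalar Wireless Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-rate theorems for lossy links let the actuator know which packets were lost. We study an actuator that has no clock and sees only the string of packets that arrive. The plant is scalar, grows by a factor $A$ per block, and has bounded disturbances with a bounded density. One $M$-ary packet is sent per block, losses are i.i.d. with probability $\epsilon$, and the controller receives perfect acknowledgements. Let $p=\epsilon A^2$ and $G=(1-\epsilon)A^2/(1-p)$.

When losses are noticed, mean-square stabilization is known to be possible if and only if $p<1$ and $G<M^2$. We prove that this condition remains exact for unnoticed losses whenever $eMA^2p^{M-1}\le1$. In general, the smallest stabilizing alphabet has size $(1+o(1))\max\{\sqrt G,\ \ln G/\ln(1/p)\}$ as $G\to\infty$ with $A$ bounded away from one.

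Equal stability regions do not imply comparable performance. Fix the plant, the blocklength and $M>A$, and let the margin $\Delta=\ln(M^2/G)$ decrease to zero. An actuator that notices losses achieves cost $O(1/\Delta)$. Every actuator that does not has cost at least $\exp(\Delta^{-1+o(1)})$. This exponent is attained if $eMA^2p^{M-1}\le 1$ holds at the critical loss probability.

## I. Introduction

In a wireless networked control system (WNCS), a controller sends short packets to a remote actuator, and some of them are lost. A loss delays the control action and also changes its correct size, because the plant keeps growing. An actuator with a synchronized clock can account for this growth. An actuator that is merely woken by arriving packets cannot. Whatever it learns about elapsed time must be carried in the same few bits as the control signal.

The data-rate theorem of Nair and Evans [2] was extended to lossy links in [3], [4], and zooming quantizers for erasure channels were analyzed in [5]. Liu *et al.* [1] used [3] to obtain the stability region of a scalar WNCS in terms of latency, rate and reliability. They also bounded the average cost of a practical design whose actuator acts only on receiving a codeword. That actuator still enlarges its quantization range after every loss, as their Assumption 1 permits. In all these treatments of lossy links, the decoder knows the loss pattern.

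To an actuator without this knowledge, the gain of the plant between two receptions is random and unbounded. Rate-limited control with uncertain gains was studied in [6], [7]. For unbounded gains, Kostina *et al.* [7] proved under moment conditions that some finite rate suffices, and left the gap to the converse open. Berger and Jungers [8] gave sufficient rates for switched systems whose mode is hidden from the decoder. Khojasteh *et al.* [9] showed that unknown delays raise the rate needed in event-triggered control. We have found no earlier result that gives a sharp rate, or the growth of the optimal cost, for unnoticed losses.

We therefore ask how much of the stability region of [1] survives when the actuator does not notice losses, and at what cost. For the scalar model of Sec. II, our contributions are the following.

- We give a necessary condition and a sufficient condition for stability. When $eMA^2p^{M-1}\le1$, both reduce to the known condition for noticed losses. *For a plant with gain $a$, a fixed rate $R>\log_2a$ and a large blocklength, the range of tolerable loss probabilities is unchanged if $R<2\log_2a$ and is strictly smaller otherwise.*
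- We determine the smallest stabilizing alphabet asymptotically, as $G\to\infty$ with $A$ bounded away from one. It is the maximum of a quantization term and a timing term, so the two requirements do not add. For fixed $A$, the number of bits per packet asymptotically doubles as $\epsilon\uparrow A^{-2}$.
- We prove a lower bound on the cost near the critical loss probability, valid for all controllers and all clockless actuators, with no limit on memory. *For a fixed plant and packet format satisfying the inequality above at that point, the optimal cost is $\exp(\Delta^{-1+o(1)})$, against $O(1/\Delta)$ with a clock.*

Sec. II gives the model and Sec. III the stability results. Sec. IV constructs the stabilizing scheme, Sec. V analyzes the cost, and Sec. VI concludes.

*Notation:* $Y^k=(Y_1,\dots,Y_k)$. Entropy $H$, differential entropy $h$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. The positive constants $c$ and $C$ may change from line to line.

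## II. System Model

### A. Dynamic Plant System

The plant is
$$x_{t+1}=ax_t+bu_t+w_t,\qquad a>1,\quad b\ne0,\quad |x_0|\le x_{\max}.\tag{1}$$
The disturbances are i.i.d. with mean zero, variance $\sigma_W^2$ and $|w_t|\le w_{\max}$. They have a bounded density $f_w$, which is used only in the converse results. As in [1], the average cost is
$$\mathcal A=\limsup_{t\to\infty}\mathsf E[x_t^2],$$
and the plant is *stabilized* if $\mathcal A<\infty$ for every initial state.

### B. Communications Through the Backward Channel

In every block of $n$ slots, the controller sends one of $M=\lceil2^{nR}\rceil\ge2$ codewords, labelled $0,\dots,M-1$. It is not allowed to stay silent. The codeword is lost with probability $\epsilon\in(0,1)$ and is otherwise delivered correctly at the end of the block. Losses are independent of each other and of the disturbances. The controller learns the outcome before it chooses the next codeword.

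We treat $\epsilon$ as a free parameter, so any coding relation $\epsilon(n,R)$ can be substituted into the stability conditions.

### C. Quantization and Control

The codeword may be any deterministic function of the plant states and acknowledgements available at the start of its block. The control input is zero except at the instants when a codeword is delivered.

**Definition 1.** An actuator is *clocked* if its action may depend on the delivered codewords and on the loss pattern. It is *packet-driven* if its $k$th action is a deterministic function of the first $k$ delivered codewords $Y^k$ alone.

A packet-driven actuator may know all system parameters and have unlimited memory. Sequence numbers and time stamps are permitted, but they must be carried by the $M$ codewords.

Put $A=a^n$, $\Omega=w_{\max}/(a-1)$, $v_i=(b/a)u_{in}$ and $z_i=x_{in}+v_i$, with $v_0=0$. Then
$$z_{i+1}=Az_i+v_{i+1}+\omega_i,\qquad \omega_i=\sum_{j=0}^{n-1}a^{n-1-j}w_{in+j},\tag{2}$$
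where $|\omega_i|\le(A-1)\Omega$, and
$$\mathcal A=A^2\limsup_{i\to\infty}\mathsf E[z_i^2]+\sigma_W^2\frac{A^2-1}{a^2-1}.\tag{3}$$

The number $J$ of blocks between two receptions, called a *gap*, has law $\Pr[J=j]=(1-\epsilon)\epsilon^{j-1}$ for $j\ge1$. Let $p=\epsilon A^2$. For $p<1$, the mean-square gain over a gap is
$$G=\mathsf E[A^{2J}]=\frac{(1-\epsilon)A^2}{1-p}=1+\frac{A^2-1}{1-p}.\tag{4}$$

## III. Stability Region of the WNCS with Unnoticed Losses

The benchmark is the following known result.

**Lemma 1** ([3, Theorem 4.1], [1, Lemma 1]). The plant can be stabilized with a clocked actuator if and only if $\epsilon A^2+(1-\epsilon)A^2/M^2<1$, that is,
$$p<1\quad\text{and}\quad G<M^2.\tag{5}$$

For $A<M$, condition (5) reads $\epsilon<\epsilon_0$, where
$$\epsilon_0=\frac{p_0}{A^2},\qquad p_0=1-\frac{A^2-1}{M^2-1}.\tag{6}$$

**Theorem 1.** Let $\kappa=(A-1)/(A+1)$. For stabilization with a packet-driven actuator, it is necessary that (5) holds and
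$$\kappa^2Gp^M\le1.\tag{7}$$
It is sufficient that (5) holds and
$$eMA^2p^{M-1}\le1.\tag{8}$$
In particular, under (8), condition (5) is necessary and sufficient.

*Proof.* Necessity is proved in Appendix A and sufficiency in Sec. IV. ∎

Conditions (7) and (8) do not coincide, but they determine the alphabet size to first order.

**Proposition 1.** For $p<1$, let $M^*(A,\epsilon)$ be the least $M$ that permits stabilization with a packet-driven actuator. Fix $A_0>1$. Uniformly over $A\ge A_0$, as $G\to\infty$,
$$M^*=(1+o(1))\max\left\{\sqrt G,\ \frac{\ln G}{\ln(1/p)}\right\}.\tag{9}$$

*Proof.* See Appendix B. ∎

**Remark 1.** The first term in (9) is the alphabet needed with a clock. The second reflects the need to offer actions of the right size for many possible gaps. For fixed $A$ and $p\uparrow1$, the terms have orders $(1-p)^{-1/2}$ and $(1-p)^{-1}\ln\frac1{1-p}$. The ratio of the required packet lengths in bits, without and with a clock, therefore tends to $2$.

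**Proposition 2.** Fix $a>1$ and $R>\log_2a$.

1. If $R<2\log_2a$, then for all large $n$ a packet-driven actuator can stabilize the plant exactly when $\epsilon<\epsilon_0$.
2. If $R\ge2\log_2a$ and $a^n\ge3$, there is $\epsilon_1<\epsilon_0$ such that no packet-driven actuator can stabilize the plant for any $\epsilon\in(\epsilon_1,\epsilon_0)$.

*Proof.* See Appendix B. ∎

**Remark 2.** At the rates for which [1, Proposition 1] finds an $n$-unbounded stability region, $R>\log_2 a$ and $p\to0$ as $n\to\infty$. Thus (5) and (8) hold for large $n$, and the region remains $n$-unbounded when losses go unnoticed.

## IV. A Packet-Driven WNCS

Throughout this section we assume (5) and (8), and write $\Delta=\ln(M^2/G)>0$.

### A. Control Policy

The scheme describes the state over many packets and reports the elapsed time afterwards. It uses a zooming quantizer [11]. Reporting a count once per long frame, at logarithmic overhead, appears in [8] and is in the spirit of Gallager's protocol information [10]. The difficulty here is that further losses occur during the report, while the actuator needs the exact count at the instant it acts.

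Fix an integer $N\ge1$ and let $\ell=\lceil\log_MN\rceil+1$. Time is divided into cycles. At the start of a cycle, both ends know a range $\Xi$ such that the state satisfies $|z|\le\Xi$. Initially $\Xi=x_{\max}$. A cycle has three stages, and in the first two each symbol is repeated until it is delivered.

1. The controller divides $[-\Xi,\Xi]$ into $M^N$ equal cells and sends $N$ symbols identifying the cell of $z$. Let $\hat z$ be its midpoint, and let $S_1$ be the number of losses in this stage.
2. It sends $\ell$ symbols that report $\min\{S_1,M^\ell-1\}$ losses. Let $S_2$ be the number of losses in this stage.
3. In each further block it sends $\min\{d,M-1\}$, where $d$ is the number of losses in the cycle not yet reported. A delivered symbol $y$ reports $y$ more losses. The cycle ends when a symbol smaller than $M-1$ is delivered.

At the last reception, every loss in the cycle has been reported. The actuator adds the number of receptions and obtains the length $T$ of the cycle in blocks. It applies $v=-A^T\hat z$, having applied zero at the earlier receptions. By (2), a valid range for the next cycle is
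$$\Xi'=A^T(\Xi M^{-N}+\Omega).\tag{10}$$
This actuator is packet-driven, and the cycle lengths are i.i.d.

### B. The Length of a Cycle

Let $\tau$ be the number of receptions in Stage 3. Let $\mathsf Q$ be the law under which the gaps are i.i.d. with
$$\mathsf Q[J=j]=\Pr[J=j]A^{2j}/G=(1-p)p^{j-1}.$$
By (8), $p^{M-1}<1/e<(1-1/M)^{M-1}$, so $\theta:=(M-1)/(Mp)>1$. Put
$$\varphi=\mathsf E_{\mathsf Q}[\theta^{J-1}]=M(1-p),\qquad \lambda=\varphi\,\theta^{-(M-1)}.$$
Using (4) and (8),
$$G\lambda=(1-\epsilon)MA^2p^{M-1}\Big(\frac M{M-1}\Big)^{M-1}\le1-\epsilon.\tag{11}$$
In particular, $\lambda<1$.

Stage 3 starts with $S=(S_1-M^\ell+1)^++S_2$ unreported losses. Since $M^\ell-1\ge N(M-1)$,
$$\mathsf E_{\mathsf Q}[\theta^S]\le\big(1+\varphi^N\theta^{-(M^\ell-1)}\big)\varphi^\ell\le(1+\lambda^N)\varphi^\ell\le2M^\ell.$$
If $\tau>k$, then $S$ and the losses in the first $k$ gaps of Stage 3 total at least $k(M-1)$. Markov's inequality gives
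$$\mathsf Q[\tau>k]\le2M^\ell\lambda^k.$$
The same bound holds under the true law, whose gaps are stochastically smaller. Hence $T$ is finite almost surely.

The event $\{\tau=k\}$ is determined by the first $N+\ell+k$ gaps, and on this event their sum is $T$. Using (11), $G<M^2$ and $M^\ell\le M^2N$, we obtain
$$\mathsf E[A^{2T}]=\sum_{k\ge1}G^{N+\ell+k}\mathsf Q[\tau=k]\le\frac2\epsilon M^\ell G^{N+\ell+1}\le\frac2\epsilon M^8N^3G^N.$$
Choose $N$ so large that
$$8M^8N^3e^{-\Delta N}\le\epsilon.\tag{12}$$
Then $\mathsf E[A^{2T}]\le M^{2N}/4$.

### C. Mean-Square Stability

Let $m_i=\mathsf E[\Xi^2\,\mathbf 1\{\text{a cycle starts at }i\}]$, where $\Xi$ is the range of that cycle. The length of a cycle is independent of everything before it. By (10), for $i\ge1$,
$$m_i\le\sum_{s=1}^{i}2A^{2s}\Pr[T=s]\big(M^{-2N}m_{i-s}+\Omega^2\big)\le\tfrac12\max_{j<i}m_j+\tfrac12\Omega^2M^{2N}.$$
By induction, $m_i\le\bar m:=\max\{x_{\max}^2,\Omega^2M^{2N}\}$.

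If the cycle in progress at $i$ started at $i-s$, then $|z_i|\le A^s(\Xi+\Omega)$. Therefore
$$\mathsf E[z_i^2]\le4\bar m\sum_{s\ge0}A^{2s}\Pr[T>s]\le\frac{4\bar m\,\mathsf E[A^{2T}]}{A^2-1}.$$
This proves the following result, and with it the sufficiency part of Theorem 1.

**Proposition 3.** Under (5), (8) and (12), the scheme satisfies
$$\sup_i\mathsf E[z_i^2]\le\frac{M^{2N}\max\{x_{\max}^2,\Omega^2M^{2N}\}}{A^2-1}.$$

## V. Performance Analysis of the Packet-Driven WNCS

### A. Bounds on the Average Cost

Near the stability boundary, the scheme above leaves the plant uncontrolled for long periods and has a very large cost. We now show that no packet-driven scheme avoids such a cost. We first reduce an arbitrary scheme to a process without disturbances.

**Definition 2.** A *gap process* with parameters $(A,M,r,F)$ is a sequence
$$X_k=A^{J_k}X_{k-1}+U_k,\qquad U_k=g(Y^k),$$
with the following properties:

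- $X_0$ has a density bounded by $F$;
- each $Y_k$ takes values in $\{0,\dots,M-1\}$, and $g$ is deterministic;
- $\Pr[J_k=j]=(1-r)r^{j-1}$ for $j\ge1$, and $J_k$ is independent of $(X_0,J^{k-1},Y^{k-1})$.

We write $T_k=J_1+\dots+J_k$ and $\bar X_k=A^{-T_k}X_k$.

**Lemma 2.** Suppose that $p<1$ and that a packet-driven scheme has cost $\mathcal A<\infty$ from some initial state. For $\gamma\in(0,1)$, let $G_\gamma=\gamma(1-\epsilon)A^2/(1-\gamma p)$. There is a gap process with $r=\gamma p$ and $F=a\|f_w\|_\infty$ such that
$$\mathsf E[\bar X_k^2]\le\frac{2(\mathcal A+\Omega^2)}{1-\gamma}\,G_\gamma^{-k}\qquad\text{for all }k\ge0.\tag{13}$$

*Proof.* See Appendix A. ∎

A decoder that knew the gaps could keep $\bar X_k$ of order $M^{-k}$ forever. The next lemma, which is the main step, limits how long a gap process can stay close to this decay.

**Lemma 3.** Consider a gap process with $r\in[r_0,r_1]\subset(0,1)$. Let $K\ge3$ and $B\ge\ln K$, and suppose that
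$$\mathsf E[\bar X_k^2]\le e^{2B}M^{-2k}\qquad\text{for }0\le k\le K.\tag{14}$$
Then $K\le C_0B^2\ln K$, where $C_0$ depends only on $A,M,F,r_0,r_1$.

*Proof.* See Appendix C. ∎

Let $\mathcal A^*(\epsilon)$ be the infimum, over packet-driven schemes, of the cost from the worst initial state. It is infinite if no such scheme stabilizes the plant. By (4), the margin $\Delta=\ln(M^2/G)$ is of order $\epsilon_0-\epsilon$ as $\epsilon\uparrow\epsilon_0$.

**Theorem 2.** Fix the plant, $n$ and $M$, with $A<M$. There are $c,C>0$ such that the following statements hold for all $\epsilon<\epsilon_0$ sufficiently close to $\epsilon_0$.

1. $\displaystyle\ln\mathcal A^*(\epsilon)\ge\frac{c}{\Delta\ln(1/\Delta)}$.
2. If $eMA^2p_0^{M-1}\le1$, then $\displaystyle\ln\mathcal A^*(\epsilon)\le\frac{C\ln(1/\Delta)}{\Delta}$. In this case $\mathcal A^*=\exp(\Delta^{-1+o(1)})$.
3. A clocked actuator achieves $\mathcal A\le C/\Delta$.

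*Proof.* Write $\Lambda=\ln(1/\Delta)$.

1\) Take a packet-driven scheme of finite cost $\mathcal A$ and apply Lemma 2 with $\gamma=1-\Delta$. For small $\Delta$, the parameter $r$ lies in a fixed compact neighbourhood of $p_0$ in $(0,1)$. Also,
$$G_\gamma=G\,\frac{1-\Delta}{1+\Delta p/(1-p)}\ge M^2e^{-C_1\Delta}$$
for a constant $C_1$. Let $K=\lceil\eta\Delta^{-2}/\Lambda\rceil$, where $\eta\in(0,1)$ is a constant chosen below. By (13), the hypothesis (14) holds with
$$B=\tfrac12\ln\frac{2(\mathcal A+\Omega^2)}{\Delta}+\tfrac12C_1\Delta K+\ln K.$$
For small $\Delta$ we have $B\ge\ln K$ and $\ln K\le2\Lambda$. Lemma 3 then gives
$$B\ge\frac{\sqrt{\eta/(2C_0)}}{\Delta\Lambda},\qquad\text{whereas}\qquad\tfrac12C_1\Delta K\le\frac{C_1\eta}{\Delta\Lambda}.$$
Choose $\eta$ with $C_1\eta\le\frac12\sqrt{\eta/(2C_0)}$. It follows that $\ln(\mathcal A+\Omega^2)\ge c/(\Delta\Lambda)-C\Lambda$, which proves the claim.

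2\) Condition (8) holds for every $\epsilon<\epsilon_0$. The choice $N=\lceil4\Lambda/\Delta\rceil$ satisfies (12) for small $\Delta$. Proposition 3 and (3) give $\mathcal A\le CM^{4N}$.

3\) Quantize $z_i$ uniformly into $M$ cells of $[-\Xi_i,\Xi_i]$. On delivery, apply $-A$ times the cell midpoint. A valid range is $\Xi_{i+1}=\chi_i\Xi_i+(A-1)\Omega$, where $\chi_i=A$ after a loss and $\chi_i=A/M$ otherwise. Here
$$\mathsf E[\chi_i^2]=1-(1-p)(1-e^{-\Delta}).$$
Near $\epsilon_0$ the variance of $\chi_i$ is bounded below, so $\mathsf E[\chi_i]\le1-c$. Hence $\mathsf E[\Xi_i]\le C$ and $\mathsf E[\Xi_{i+1}^2]\le(1-c\Delta)\mathsf E[\Xi_i^2]+C$. The claim follows from (3). ∎

### B. Numerical Examples

For one-byte packets, $M=256$, condition (5) implies $A<M$, and $eM^3p^{M-1}\le1$ for $p\le0.93$. The two stability regions therefore agree wherever $\epsilon A^2\le0.93$.

For $a=2.1$, $n=100$ and $R=2$, we have $(A^2-1)/(M+1)>10^4$ and $\ln(eMA^2)<300$. By (15) below, the same loss probabilities are tolerable with and without a clock, and all three parts of Theorem 2 apply.

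For $A=2$ and $p=0.99$, we have $G=301$. A clocked actuator needs $18$ codewords, while Theorem 1 gives $350\le M^*\le918$.

## VI. Conclusions

For a scalar WNCS with i.i.d. losses and acknowledgements, hiding the losses from the actuator leaves the stability condition unchanged under (8). It asymptotically doubles the required packet length as $\epsilon\uparrow A^{-2}$ with $A$ fixed. When (8) holds at the critical loss probability, it raises the cost near that point from $O(1/\Delta)$ to $\exp(\Delta^{-1+o(1)})$. We have not determined the exact boundary between (7) and (8), or the logarithmic factors in Theorem 2.

## Appendix A: Proof of Lemma 2 and of Necessity in Theorem 1

*Proof of Lemma 2.* We use the standard device of absorbing future disturbances into the state. Let
$$\zeta_i=z_i+\sum_{j\ge i}A^{i-1-j}\omega_j.$$
Then $|\zeta_i-z_i|\le\Omega$ and $\zeta_{i+1}=A\zeta_i+v_{i+1}$.

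By (3), there is $i_0$ with $\mathsf E[z_i^2]\le\mathcal A$ for all $i\ge i_0$. Let $i_0+T_k$ be the time in blocks of the $k$th reception after $i_0$, with $T_0=0$. Let $Y_k$ be its symbol and $X_k=\zeta_{i_0+T_k}$. The $T_k$ are distinct, so
$$\mathsf E\sum_{k\ge0}\gamma^{T_k}X_k^2\le\sum_{j\ge0}\gamma^j\mathsf E[\zeta_{i_0+j}^2]\le\frac{2(\mathcal A+\Omega^2)}{1-\gamma}.$$
Fix a history of disturbances and losses before slot $i_0n$ for which the conditional expectation of the first sum obeys the same bound.

Given this history, $X_0$ is $w_{i_0n}/a$ plus an independent term, so its density is at most $F$. The $k$th action is a function of $Y^k$. The pair $(X_k,Y^k)$ is a function of $J^k$ and the disturbances, and the gaps are independent of the disturbances.

Now replace the law of each gap by
$$\Pr[J=j]\,\gamma^jA^{2j}/G_\gamma=(1-r)r^{j-1}.$$
The result is a gap process. Its value of $\mathsf E[\bar X_k^2]$ equals $G_\gamma^{-k}$ times the original conditional expectation of $\gamma^{T_k}X_k^2$. This gives (13). ∎

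*Proof of necessity.* A packet-driven actuator is a special clocked actuator, so (5) follows from Lemma 1.

Take the gap process of Lemma 2 and condition on $(X_0,J^{k-1},Y^{k-1})$, with $X_{k-1}\ne0$. Then $U_k$ has at most $M$ possible values, and
$$\bar X_k=\bar X_{k-1}\Big(1+\frac{U_k}{A^{J_k}X_{k-1}}\Big).$$
For a fixed value $u$ and gap $j$, the bracket has modulus below $\kappa$ only if $-u/(A^jX_{k-1})\in(1-\kappa,1+\kappa)$. Since $(1+\kappa)/(1-\kappa)=A$, this happens for at most one $j$.

Any $M$ values of $J_k$ have total probability at most $1-r^M$. Consequently
$$\mathsf E[\bar X_k^2]\ge\kappa^2r^M\,\mathsf E[\bar X_{k-1}^2].$$
As $\mathsf E[X_0^2]>0$, comparison with (13) gives $\kappa^2(\gamma p)^MG_\gamma\le1$. Letting $\gamma\uparrow1$ yields (7). ∎

## Appendix B: Proof of Propositions 1 and 2

*Proposition 1.* Conditions (5) and (7) give $M^*>\sqrt G$ and $M^*\ge(\ln G+2\ln\kappa)/\ln(1/p)$. Since $\kappa$ is bounded below for $A\ge A_0$, this proves the lower bound.

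For the upper bound, let $m$ be the maximum in (9). Fix $\delta>0$ and take $M=\lceil(1+\delta)m\rceil+1$. Then (5) holds, and
$$y:=(M-1)\ln(1/p)\ge(1+\delta)\ln G.$$
We have $M(1-p)\le2y$, $A^2=G(1-p)/(1-\epsilon)$ and $\epsilon<A_0^{-2}$. Hence, for large $G$,
$$eMA^2p^{M-1}\le CGye^{-y}\le C(1+\delta)G^{-\delta}\ln G.$$
This tends to zero, so (8) holds. ∎

*Proposition 2.* For $\epsilon\le\epsilon_0$, (6) gives
$$p^{M-1}\le\exp\Big(-\frac{A^2-1}{M+1}\Big).\tag{15}$$
If $R<2\log_2a$, the ratio in (15) grows exponentially in $n$, while $\ln(eMA^2)=O(n)$. Thus, for large $n$, (8) holds for all $\epsilon<\epsilon_0$.

If $R\ge2\log_2a$ and $A\ge3$, then $M\ge A^2\ge9$ and $\kappa\ge\frac12$. Also $p_0\ge M/(M+1)$, so $p_0^M>1/e$. At $\epsilon_0$ we have $G=M^2$, and the left side of (7) exceeds $81/(4e)>1$. By continuity, (7) fails near $\epsilon_0$. ∎

## Appendix C: Proof of Lemma 3

The proof plays two requirements against each other. To keep up with (14), the actions must often be comparable in size to the state. But if the magnitude of the state is predictable from the symbols, an unknown gap adds entropy, and (14) leaves little room for added entropy.

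Constants depend only on $A,M,F,r_0,r_1$. Note that $B>1$. Put $V_k=A^{J_k}X_{k-1}$, so that $X_k=V_k+U_k$.

**Step 1: The magnitude of the state.** Given $J^k$, the difference $\bar X_k-X_0=\sum_{j\le k}A^{-T_j}U_j$ takes at most $M^k$ values. Since $X_0$ is independent of $J^k$,
$$\Pr[M^k|\bar X_k|\le s]\le2Fs\qquad\text{for all }s>0.$$
In particular, $X_k$ and $V_k$ are nonzero almost surely. Let $\rho_k=\ln(M^k|\bar X_k|)$. The last bound controls the negative part of $\rho_k$, and (14) with Jensen's inequality controls the positive part. Thus
$$\mathsf E|\rho_k|\le CB,\qquad0\le k\le K.\tag{16}$$

**Step 2: The entropy budget.** Define the nonnegative quantities
$$\alpha_k=I(J_k;V_k\mid Y^{k-1}),\qquad\beta_k=\ln M-H(Y_k\mid Y^{k-1}).$$
We follow the entropy recursion of [2], keeping these two terms. The differential entropies below are finite, because $X_0$ has a bounded density, $Y^k$ takes finitely many values, and $\mathsf E\ln(1+|X_k|)<\infty$. Independence of $J_k$ from the past gives
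$$h(V_k\mid Y^{k-1})=h(X_{k-1}\mid Y^{k-1})+\mathsf E[J_k]\ln A+\alpha_k.$$
Since $U_k$ is a function of $Y^k$,
$$h(X_k\mid Y^k)=h(V_k\mid Y^k)\ge h(V_k\mid Y^{k-1})-\ln M+\beta_k.$$
On the other hand, (14) and the Gaussian entropy bound give
$$h(X_K\mid Y^K)\le H(T_K)+\mathsf E[T_K]\ln A+\tfrac12\ln(2\pi e)+B-K\ln M.$$
Finally, $H(T_K)\le1+\ln\mathsf E[T_K]\le C+\ln K$ and $h(X_0)\ge-\ln F$. Summing the recursion yields
$$\sum_{k=1}^K(\alpha_k+\beta_k)\le CB.\tag{17}$$

**Step 3: Substantial actions are frequent.** Let
$$\pi_k=\mathsf E\min\{1,|U_k/V_k|\},\qquad\Pi=\sum_{k=1}^{K-1}\pi_k.$$
For $\xi\in[0,1)$, define the *level* of $x$ as $\operatorname{lev}(x)=\lfloor\log_A|x|+\xi\rfloor$, with $\operatorname{lev}(0)=-\infty$. Put
$$L_k=\operatorname{lev}(X_k),\qquad L_k'=\operatorname{lev}(V_k)=L_{k-1}+J_k,\qquad D_k=L_k-L_k'.$$
For each outcome, the set of $\xi$ with $D_k\ne0$ has measure
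$$\min\big\{1,\big|\log_A|1+U_k/V_k|\big|\big\}\le C\min\{1,|U_k/V_k|\}.$$
We can therefore fix $\xi$ so that
$$\Phi:=\sum_{k=1}^{K-1}\Pr[D_k\ne0]\le C\Pi.\tag{18}$$

Suppose that $D_k=0$ for $j<k\le j+m$. Then $\bar X_j$ and $\bar X_{j+m}$ have the same level, so $\rho_{j+m}-\rho_j\ge m\ln M-\ln A$. By (16) and Markov's inequality, this has probability at most $\frac12$ when $m=\lceil CB\rceil$ with $C$ large enough. Hence $\Phi\ge\frac12\lfloor(K-1)/m\rfloor$, and
$$K\le CB(\Pi+1).\tag{19}$$
It remains to show that $\Pi\le CB\ln K$.

**Step 4: The symbols say little about the level.** Let $I_k=I(L_k';Y_k\mid Y^{k-1})$. Data processing gives
$$H(L_k'\mid Y^{k-1})=H(L_{k-1}\mid Y^{k-1})+I(J_k;L_k'\mid Y^{k-1})\le H(L_{k-1}\mid Y^{k-1})+\alpha_k.$$
Since $L_k=L_k'+D_k$,
$$H(L_k\mid Y^k)\le H(L_{k-1}\mid Y^{k-1})+\alpha_k-I_k+H(D_k).\tag{20}$$

By (16), $\mathsf E|L_0|\le CB$, and so $H(L_0)\le CB$. Since $X_k/V_k=\bar X_k/\bar X_{k-1}$, (16) also gives $\mathsf E|D_k|\le CB$.

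Consider the law with mass $1-1/K$ at zero and mass $(1-1/K)^{|d|-1}/(2K^2)$ at each integer $d\ne0$. Bounding $H(D_k)$ by its cross-entropy with this law,
$$H(D_k)\le\Pr[D_k\ne0]\ln(2K^2)+\frac2K\big(1+\mathsf E|D_k|\big).$$
Summing (20) and using (17) and (18), we obtain
$$\sum_{k=1}^{K-1}(I_k+\beta_k)\le C(B+\Pi\ln K).\tag{21}$$

**Step 5: The actions that were not chosen.** Let $\psi(l,q)=\min\{1,A^{q-l}\}$, which is zero for $q=-\infty$. Put
$$q_k=\operatorname{lev}(U_k),\qquad q_{k,y}=\operatorname{lev}\big(g(Y^{k-1},y)\big).$$
The variable $\psi(L_k',q_k)$ is within a factor $A$ of $\min\{1,|U_k/V_k|\}$. Define
$$\pi_k'=\frac1M\sum_{y=0}^{M-1}\mathsf E\,\psi(L_k',q_{k,y}).$$

Let $P$ be the law of $(Y^{k-1},L_k',Y_k)$, and let $P'$ be the law obtained by replacing $Y_k$ with an independent uniform symbol. Then $\mathrm{KL}(P\|P')=I_k+\beta_k$. We use the standard bound
$$\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P').\tag{22}$$
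Since $0\le\psi\le1$, the triangle inequality in $\ell^2$ gives $\sqrt{\pi_k'}\le\sqrt{A\pi_k}+\sqrt{I_k+\beta_k}$. By (21),
$$\sum_{k=1}^{K-1}\pi_k'\le C(B+\Pi\ln K).\tag{23}$$

**Step 6: The law of the level is smooth.** For a law $\mu$ on the integers, let
$$s(\mu)^2=\sum_l\big(\sqrt{\mu(l)}-\sqrt{\mu(l-1)}\big)^2.$$
Let $\mu_k$ be the conditional law of $L_k$ given $Y^k$, and let $\mu_k'$ be that of $L_k'$ given $Y^{k-1}$. Then $\mu_k'$ is the convolution of $\mu_{k-1}$ with the law of a gap. Data processing for the Hellinger distance gives $s(\mu_k')\le s(\mu_{k-1})$.

For a given value of $Y^{k-1}$, the mutual information between $J_k$ and $L_k'$ is
$$\sum_{j\ge1}(1-r)r^{j-1}\,\mathrm{KL}\big(\mu_{k-1}(\cdot-j)\,\big\|\,\mu_k'\big)\ge\tfrac12r(1-r)\,s(\mu_{k-1})^2.$$
Here we kept the terms $j=1,2$ and used (22) and the triangle inequality. Consequently
$$\mathsf E\,s(\mu_k')^2\le\mathsf E\,s(\mu_{k-1})^2\le C\alpha_k.\tag{24}$$

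We also need a discrete form of the usual bound on a density by its Fisher information. Telescoping and the Cauchy–Schwarz inequality give
$$\mu(l)=\sum_{j\le l}\big(\mu(j)-\mu(j-1)\big)\le2s(\mu)\sqrt{\mu((-\infty,l])}.$$
Fix an integer $q$ and let $\Psi=\sum_l\mu(l)\psi(l,q)$. Since $\psi(\cdot,q)$ is nonincreasing, $\psi(l,q)\,\mu((-\infty,l])\le\Psi$. Thus $\mu(l)\psi(l,q)\le2s(\mu)\sqrt{\Psi\,\psi(l,q)}$.

Let $c_0=\lceil\log_A2\rceil$. The sum of $\sqrt{\psi(l,q)}$ over $l\ge q-c_0$ is a finite constant, so
$$\sum_{l\ge q-c_0}\mu(l)\psi(l,q)\le Cs(\mu)\Big(\sum_l\mu(l)\psi(l,q)\Big)^{1/2}.\tag{25}$$
This holds trivially for $q=-\infty$.

**Step 7: Substantial actions use up the budget.** If $L_k'<q_k-c_0$, then $|V_k|<|U_k|/2$, and therefore $|L_k-q_k|\le c_0$. It follows that, in all cases,
$$\psi(L_k',q_k)\le\sum_{y=0}^{M-1}\psi(L_k',q_{k,y})\mathbf 1\{L_k'\ge q_{k,y}-c_0\}+A^{c_0}\psi(L_k,q_k)\mathbf 1\{L_k\ge q_k-c_0\}.$$
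Also, $|V_k|\le2\max\{|X_k|,|U_k|\}$ implies
$$\psi(L_k,q_k)\le A\min\{1,|U_k/X_k|\}\le2A\min\{1,|U_k/V_k|\}.$$

Apply (25) to each term of the sum conditionally on $Y^{k-1}$, and to the last term conditionally on $Y^k$. By (24) and the Cauchy–Schwarz inequality,
$$\pi_k\le C\sqrt{\alpha_k\pi_k'}+C\sqrt{\alpha_{k+1}\pi_k},\qquad1\le k<K.$$
Summing over $k$ and using (17) and (23) gives
$$\Pi^2\le CB(B+\Pi\ln K).$$
Hence $\Pi\le CB\ln K$, and (19) yields $K\le C_0B^2\ln K$. ∎
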